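# SHARP LIMITS OF LIPSCHITZIAN STABILITY FOR STATE CONSTRAINED OPTIMAL CONTROL WITH MEASURABLE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev and Hager showed that solutions of state constrained control problems are Lipschitz stable in $L^2$, and Hölder stable with exponent $2/3$ in $L^\infty$, under uniform independence, coercivity, and Lipschitz regularity in time. We keep the first two hypotheses and allow data that are smooth in the state and control but only measurable in time. The $L^2$ result survives if, wherever $j\ge2$ components of the multiplier jump together, an associated $j\times j$ matrix has convergent one-sided averages or has condition number uniformly below $(\sqrt j+1)/(\sqrt j-1)$. This constant is sharp: at the threshold, arbitrarily small perturbations can leave a problem with no extremal and no local minimizer. If the reference multiplier is Lipschitz, with no terminal jump, and the condition number is always at most $\kappa$, then the supremum of the $L^\infty$ exponents that hold at the reference solution for every number of constraints is $2/(3-2\sqrt\kappa/(1+\kappa))$. We also find this supremum for two constraints. Both values tend to $2/3$ as $\kappa\to\infty$.

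**Key words.** optimal control, state constraints, Lipschitzian stability, measurable coefficients, sharp Hölder exponent

**AMS subject classifications.** 49K40, 90C31

## 1. Introduction.

The object of this paper is the parametric problem

$$
\begin{aligned}
&\text{minimize }\int_0^1 h_p(t,x(t),u(t))\,dt\\
&\text{subject to }\ \dot x=f_p(t,x,u)\ \text{ a.e.},\quad x(0)=x^0,\\
&\qquad g_p(x(t))\le0\ \text{ on }[0,1],\quad x\in W^{1,\infty},\ u\in L^\infty,
\end{aligned}\tag{1}
$$

in which $p$ ranges over a metric space and $g_p$ has $k$ components. Dontchev and Hager [7] analyze its stability in a nonlinear space of functions with a common Lipschitz constant. Their method needs the reference solution, and the coefficients of the linearization along it, to be Lipschitz in time. We ask how far this hypothesis can be weakened, and what then becomes of their $L^\infty$ exponent $2/3$.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, $e_i$ for the coordinate vectors, and $\mathbf 1$ for their sum. An index set used as a subscript selects a subvector or a principal submatrix. The ratio of the extreme eigenvalues of a positive definite matrix $Z$ is $\operatorname{cond}Z$. The letter $c$ stands for positive constants that do not depend on $p$ or $t$.

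As in [7], let $H_p=h_p+\psi^{\mathsf T}f_p-\nu^{\mathsf T}\nabla g_p(x)f_p$. A *multiplier* is a nondecreasing, right continuous function $\nu:[0,\infty)\to\mathbf R^k$ that vanishes on $[1,\infty)$. Thus a nonzero terminal value $\nu(1-)$ counts as a jump at $t=1$. An *extremal* is a quadruple $w=(x,\psi,u,\nu)$, with $x,\psi\in W^{1,\infty}$, $u\in L^\infty$, and $\nu$ a multiplier, such that

$$
\dot x=f_p,\quad x(0)=x^0,\qquad \dot\psi=-\nabla_xH_p,\quad\psi(1)=0,\qquad \nabla_uH_p=0,\tag{2}
$$

$$
g_p(x)\le0,\qquad\int_{(0,1]}g_p(x)^{\mathsf T}d\nu=0.\tag{3}
$$

Fix an extremal $w_*$ for $p=p_*$, and put $y_*=g_*(x_*)$. Along $w_*$, define

$$
A=\nabla_xf_*,\quad B=\nabla_uf_*,\quad K=\nabla g_*,\quad Q=\nabla_{xx}H_*,\quad S=\nabla_{xu}H_*,\quad R=\nabla_{uu}H_*.
$$

The next three conditions are the *standing assumptions*.

**Smoothness in $(x,u)$.** The functions $f_p,h_p$ are measurable in $t$. For $p$ near $p_*$, on a ball of fixed radius about $(x_*(t),u_*(t))$, they are $C^2$ in $(x,u)$ and $g_p$ is $C^3$. These functions and their derivatives up to the stated orders are uniformly bounded there. They tend to their reference values, uniformly in $t$, as $(p,\,x-x_*(t),\,u-u_*(t))\to(p_*,0,0)$.

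**Uniform independence.** There is $\alpha>0$ such that the sets $I(t)=\{i:y_{*i}(t)\ge-\alpha\}$ satisfy $I(0)=\emptyset$ and

$$
\Big|\sum_{i\in I(t)}v_iK_i(t)B(t)\Big|\ge\alpha|v_{I(t)}|\quad\text{for a.e. }t\text{ and all }v\in\mathbf R^k.
$$

**Coercivity.** Whenever $v\in L^2$, $\dot\xi=A\xi+Bv$, and $\xi(0)=0$,

$$
\mathcal B(\xi,v):=\int_0^1\big(\xi^{\mathsf T}Q\xi+2\xi^{\mathsf T}Sv+v^{\mathsf T}Rv\big)dt\ge\alpha\|v\|_{L^2}^2.
$$

For continuous $B$, the last two conditions are equivalent to those of [7], up to the value of $\alpha$. Concentrating $v$ at Lebesgue points of $R$ shows that $R\ge\alpha\,\mathrm{Id}$ a.e. Our results are stated in terms of the $k\times k$ matrix

$$
W=KBR^{-1}(KB)^{\mathsf T}.\tag{4}
$$

The eigenvalues of $W_{I(t)}(t)$ lie a.e. in a fixed interval $[\ell_0,\ell_1]\subset(0,\infty)$. Set

$$
\kappa_1=\infty,\qquad\kappa_j=\frac{\sqrt j+1}{\sqrt j-1}\quad(j\ge2),
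$$

and let $J(\tau)$ be the set of components of $\nu_*$ that jump at $\tau$.

**Jump condition.** There are numbers $\kappa_j'<\kappa_j$ with the following property. For each $\tau$ with $j=|J(\tau)|\ge2$, and on each side of $\tau$ (the left side only if $\tau=1$), at least one of the following holds:

- (J1) The average of $W_{J(\tau)}$ between $\tau$ and $t$ converges as $t\to\tau$ from that side.
- (J2) $\operatorname{cond}W_{J(\tau)}(t)\le\kappa'_j$ for a.e. $t$ near $\tau$ on that side.

This condition is automatic if $k=1$, if $\nu_*$ is continuous, or if $W$ is piecewise continuous. We also use the global bound

$$
\operatorname{cond}W_{I(t)}(t)\le\kappa\quad\text{for a.e. }t\text{ with }I(t)\neq\emptyset.\tag{5}
$$

When $\kappa<\kappa_k$, it implies the jump condition.

Let $\|w\|_q=\|x\|_{W^{1,q}}+\|\psi\|_{W^{1,q}}+\|u\|_{L^q}+\|\nu\|_{L^q}$. For parameters $p_1,p_2$ and an extremal $w_1$ associated with $p_1$, the perturbation is measured as in [7] by

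$$
E_q=\|f_{p_1}-f_{p_2}\|_{L^q}+\|\nabla_x(H_{p_1}-H_{p_2})\|_{L^q}+\|\nabla_u(H_{p_1}-H_{p_2})\|_{L^q}+\|g_{p_1}-g_{p_2}\|_{W^{1,q}},
$$

with all functions evaluated along $w_1$. Local minimizers are understood in $W^{1,\infty}\times L^\infty$.

**THEOREM 1.1.** *Let the standing assumptions and the jump condition hold. There is $r>0$ such that, for each $p$ near $p_*$, exactly one extremal $w_p$ satisfies $\|w_p-w_*\|_{L^\infty}\le r$. The pair $(x_p,u_p)$ is a local minimizer, $\|w_p-w_*\|_\infty\to0$ as $p\to p_*$, and*

$$
\|w_{p_1}-w_{p_2}\|_2\le cE_2\quad\text{for }p_1,p_2\text{ near }p_*.
$$

*If (5) holds with $\kappa<\kappa_k$, then also $\|w_{p_1}-w_{p_2}\|_\infty\le cE_\infty$.*

So below $\kappa_k$ there is Lipschitz stability even in $L^\infty$. At $\kappa_k$, the solution can disappear.

**THEOREM 1.2.** *For each $k\ge2$ there is a problem (1) with $p\in\mathbf R$, affine dynamics, $k$ linear constraints, and a cost that is cubic in the control with bounded measurable coefficients, such that:*

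*(a) The standing assumptions hold at $p_*=0$, the reference control is constant, the constraints are active only at $t=1$, and $\operatorname{cond}W=\kappa_k$ a.e.*

*(b) For every $p>0$, there is no extremal and no local minimizer.*

To describe the $L^\infty$ estimates beyond the threshold, consider all problems with $k$ constraints that satisfy the standing assumptions and (5), and for which $\nu_*$ is Lipschitz on $[0,\infty)$. Theorem 1.1 applies to them. Let $\Theta(k,\kappa)$ be the supremum of those $\theta\in(0,1]$ for which each such problem satisfies

$$
\|w_p-w_*\|_\infty\le cE_\infty^{\theta}\quad\text{for }p\text{ near }p_*.\tag{6}
$$

Here $p_1=p_*$ and $p_2=p$. The constant and the neighborhood may depend on the problem.

**THEOREM 1.3.** *Let $k\ge2$ and $\kappa>1$.*

*(a) $\Theta(k,\kappa)=1$ if and only if $\kappa\le\kappa_k$.*

*(b) We have*

$$
\inf_k\Theta(k,\kappa)=\lim_{k\to\infty}\Theta(k,\kappa)=\frac{2}{3-2\sqrt\kappa/(1+\kappa)}.
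$$

*(c) If $\kappa>\kappa_2=3+2\sqrt2$, then $\Theta(2,\kappa)=2/(3-\sigma)$, where $\sigma\in(0,1)$ is the unique solution of*

$$
\max_{s>0}\frac{\sinh\sigma s}{\cosh s}=\frac{2\sqrt\kappa}{\kappa-1}.
$$

*Moreover, $\Theta(k,\kappa)>2/3$, and $\Theta(k,\kappa)\to2/3$ as $\kappa\to\infty$ for each $k\ge2$.*

Hence $2/3$ can be improved for each problem in this class, but no larger exponent serves for all of them, even with two constraints.

Section 2 constructs the only possible candidate for $w_p$, and section 3 uses the monotonicity of the multiplier to show that it is an extremal. Section 4 proves Theorem 1.2. The $L^\infty$ estimates are derived in section 5 and matched by examples in section 6. Earlier work is discussed in section 7.

## 2. A truncated variational system.

Assume the standing assumptions. Let $O_i=\{t\in[0,1]:y_{*i}(t)<-\alpha/2\}$. Since $y_*$ is Lipschitz, there is $\rho\in(0,1)$ with

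$$
[t-\rho,t+\rho]\cap[0,1]\subset O_i\quad\text{whenever }i\notin I(t).
$$

Let $\mathcal C$ be the convex cone of multipliers with $d\nu_i(O_i)=0$ for all $i$. It contains $\nu_*$. Its elements are constant on $[0,\rho]$, so the mass of $d\nu$ is at most $c\|\nu\|_{L^2}$. Weak compactness of measures then shows that $\mathcal C$ is closed in $L^2$.

If $\mu\in\mathcal C-\mathcal C$ and $i\notin I(t)$, then $\mu_i$ is constant on $[t,t+\rho]$. Therefore

$$
|\mu_i(t)|\le\rho^{-1}\int_t^1|\mu|\,ds\qquad(i\notin I(t)).\tag{7}
$$

For such $\mu$ and for $y\in H^1$, integration by parts gives

$$
-\int_{(0,1]}y^{\mathsf T}d\mu=\big\langle\dot y+\rho^{-1}1_{[0,\rho]}\,y(0),\ \mu\big\rangle.\tag{8}
$$

Put $C=\dot K+KA$. Given $\pi=(\pi_1,\dots,\pi_4)\in L^2$ and $d\in\mathbf R^k$, consider the following system for $z=(\xi,\phi,v,\mu)$:

$$
\dot\xi=A\xi+Bv+\pi_1,\quad\dot\phi=-A^{\mathsf T}\phi-Q\xi-Sv+C^{\mathsf T}\mu+\pi_2,\quad\xi(0)=0,\ \phi(1)=0,\tag{9}
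$$

$$
0=Rv+S^{\mathsf T}\xi+B^{\mathsf T}\phi-(KB)^{\mathsf T}\mu+\pi_3,\tag{10}
$$

$$
\dot y=\dot y_*+C\xi+KBv+\pi_4,\quad y(0)=d,\tag{11}
$$

$$
\nu=\nu_*+\mu\in\mathcal C,\qquad\int_{(0,1]}y^{\mathsf T}d(\nu'-\nu)\le0\quad\text{for all }\nu'\in\mathcal C.\tag{12}
$$

The inequality in (12) says that $y_i\le0$ outside $O_i$ and that $y_i=0$ on the support of $d\nu_i$. Below, the prefix $\delta$ denotes the difference between two instances of a quantity.

**LEMMA 2.1.** *The system (9)–(12) has a unique solution, and $\|\delta z\|_2\le c_0(\|\delta\pi\|_{L^2}+|\delta d|)$ for a constant $c_0$.*

*Proof.* For fixed $\mu\in L^2$, (9) and (10) are the optimality conditions for minimizing

$$
\tfrac12\mathcal B(\xi,v)-\langle\mu,C\xi+KBv\rangle-\langle\pi_2,\xi\rangle+\langle\pi_3,v\rangle
$$

subject to the equation for $\xi$. By coercivity they determine $(\xi,\phi,v)$ as a bounded linear function of $(\mu,\pi)$. For $\pi=0$, write $G\mu=C\xi+KBv$. Optimality gives

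$$
\langle G\mu,\mu\rangle=\mathcal B(\xi,v)\ge\alpha\|v\|_{L^2}^2.
$$

Still with $\pi=0$, (9) yields $|\xi(t)|+|\phi(t)|\le c(\|v\|_{L^2}+\int_t^1|\mu|)$. If $\mu\in\mathcal C-\mathcal C$, then (10), (7), and uniform independence give

$$
|\mu(t)|\le c\Big(|v(t)|+\|v\|_{L^2}+\int_t^1|\mu|\,ds\Big).
$$

Gronwall's inequality implies $\|\mu\|_{L^2}\le c\|v\|_{L^2}$. So $G$ is coercive on the closure of the subspace $\mathcal C-\mathcal C$.

By (8) and (11), condition (12) is a variational inequality on $\mathcal C$ with operator $G$ and a free term that is continuous and affine in $(\pi,d)$. By Stampacchia's theorem [12, Chapter II], a variational inequality with a bounded coercive bilinear form on a nonempty closed convex set has a unique solution, which is Lipschitz in the free term. □

Define $F_p=(f_p,-\nabla_xH_p,\nabla_uH_p,\nabla g_pf_p)$ and

$$
N_p(t,z)=F_p(t,w_*(t)+z)-F_*(t,w_*(t))-\nabla_wF_*(t,w_*(t))z.
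$$

Given $\epsilon>0$, choose $r>0$ and a neighborhood $V$ of $p_*$ so that, for $p\in V$:

- $N_p(t,\cdot)$ is $\epsilon$-Lipschitz on the ball $|z|\le r$;
- $|g_p(x_*(t)+\xi)-y_*(t)|<\alpha/2$ for $|\xi|\le r$.

Let $\Pi$ be the Euclidean projection onto this ball, applied pointwise in $t$. The *truncated system* is (9)–(12) with $\pi=N_p(\Pi z)$ and $d=g_p(x^0)$.

If $\|z\|_{L^\infty}\le r$, then (9)–(11) say that $w_*+z$ satisfies (2) and that $y=g_p(x)$. In this case $y_i<0$ on $O_i$, so (12) is equivalent to (3). Thus, within distance $r$ of $w_*$, extremals are exactly the solutions of the truncated system.

**LEMMA 2.2.** *For all sufficiently small $\epsilon$ and all $p\in V$, the truncated system has a unique solution $z_p$, and $z_{p_*}=0$. For $p_1,p_2\in V$, let*

$$
\tilde E_q=\|N_{p_1}(\Pi z_{p_1})-N_{p_2}(\Pi z_{p_1})\|_{L^q}+|g_{p_1}(x^0)-g_{p_2}(x^0)|.
$$

*Then, with $c$ independent of $\epsilon$,*

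$$
\|\delta z\|_2\le c\tilde E_2,\tag{13}
$$

$$
|\delta z|+|\delta\dot\xi|+|\delta\dot\phi|\le c(|\delta\nu|+\tilde E_\infty)\quad\text{a.e.},\tag{14}
$$

$$
|\delta\dot y-W\delta\nu|\le c(\epsilon|\delta\nu|+\tilde E_\infty)\quad\text{a.e.}\tag{15}
$$

*If $\|z_{p_1}\|_{L^\infty}\le r$, then $\tilde E_q\le cE_q$.*

*Proof.* The map $z\mapsto N_p(\Pi z)$ is $\epsilon$-Lipschitz on all of $L^2$. For $c_0\epsilon\le1/2$, Lemma 2.1 and the contraction principle give existence, uniqueness, and (13). In particular, $|\delta\xi|+|\delta\phi|\le c\tilde E_\infty$. Since $|\delta\pi|\le\epsilon|\delta z|+\tilde E_\infty$, (10) gives

$$
|\delta v-R^{-1}(KB)^{\mathsf T}\delta\nu|\le c(\epsilon|\delta z|+\tilde E_\infty).
$$

For small $\epsilon$, this and (9) imply (14). Substitution in (11) then gives (15).

If $\|z_{p_1}\|_{L^\infty}\le r$, the function in the first term of $\tilde E_q$ is $F_{p_1}-F_{p_2}$, evaluated along $w_*+z_{p_1}$. Its first three components occur in $E_q$. The fourth equals

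$$
\frac d{dt}(g_{p_1}-g_{p_2})+\nabla g_{p_2}(f_{p_1}-f_{p_2}).
$$

The second term of $\tilde E_q$ is bounded by the $W^{1,q}$ term of $E_q$. □

## 3. Stability in $L^2$.

It remains to show that the truncation is inactive for $p$ near $p_*$. Monotone functions that converge in $L^2$ stay uniformly close to the limit near its points of continuity, so the difficulty lies at the jumps of $\nu_*$. Each side of a jump is handled by the following lemma.

Write $\beta(\kappa)=(\kappa-1)/(\kappa+1)$. A positive definite matrix with condition number at most $\kappa$ has the form $\ell(\mathrm{Id}-D)$, where $\ell$ is the mean of its extreme eigenvalues and $|D|\le\beta(\kappa)$. The inequality $\kappa<\kappa_j$ is equivalent to $\beta(\kappa)\sqrt j<1$.

**LEMMA 3.1.** *Let $Z(s)$, $0<s<s_0$, be measurable symmetric $j\times j$ matrices with eigenvalues in $[\ell_0,\ell_1]$. Let $\zeta:(0,\infty)\to\mathbf R^j$ be bounded, nonincreasing, and zero for $s>s_0$. Suppose that $\vartheta\ge0$ and that, for each $i$,*

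$$
\int_0^s(Z\zeta)_i\,ds'\le\vartheta s\quad\text{for all }s>0\text{ in the support of }d\zeta_i.\tag{16}
$$

*If $Z$ is constant, or if $\operatorname{cond}Z\le\kappa'<\kappa_j$ a.e., then $|\zeta(0+)|\le c\vartheta$. The constant depends only on $j,\ell_0,\ell_1$ and, in the second case, $\kappa'$.*

*Proof.* *Case 1: $Z$ is constant.* Put $b=\vartheta Z^{-1}\mathbf 1$, $Y(s)=\int_0^s(\zeta-b)\,ds'$, and $|Y|_Z=(Y^{\mathsf T}ZY)^{1/2}$. By (16), $(ZY)_i\le0$ on the support of the nonpositive measure $d\zeta_i$. Hence $Y^{\mathsf T}Z\,d\zeta\ge0$.

For $\eta>0$, the distributional second derivative of $\varphi=(|Y|_Z^2+\eta)^{1/2}$ is

$$
\frac{\varphi^2|\dot Y|_Z^2-(Y^{\mathsf T}Z\dot Y)^2}{\varphi^3}\,ds+\frac{Y^{\mathsf T}Z\,d\zeta}{\varphi}\ \ge0.
$$

Letting $\eta\to0$ shows that $|Y|_Z$ is convex. As $Y(0)=0$, the ratio $|Y(s)|_Z/s$ is nondecreasing. Comparing its limits at $0$ and $\infty$ gives $|\zeta(0+)-b|_Z\le|b|_Z$, which proves the claim.

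*Case 2: $\operatorname{cond}Z\le\kappa'$.* Write $Z=\ell(\mathrm{Id}-D)$ and $\beta=\beta(\kappa')$. Let $M=\zeta_i(0+)$ be the largest component of $\zeta(0+)$, and assume $M>0$. For $\beta\sqrt jM<a<M$, the point $s=\sup\{s':\zeta_i(s')>a\}$ is positive and lies in the support of $d\zeta_i$. On $(0,s)$,

$$
(Z\zeta)_i\ge\ell(\zeta_i-\beta|\zeta|)\ge\ell_0(a-\beta\sqrt jM).
$$

Apply (16) and let $a\uparrow M$ to obtain $\ell_0(1-\beta\sqrt j)M\le\vartheta$. □

**LEMMA 3.2.** *If the jump condition holds and $\epsilon$ is sufficiently small, then $\|z_p\|_\infty\to0$ as $p\to p_*$.*

*Proof.* Apply Lemma 2.2 with $p_1=p_*$ and $p_2=p$, so that $\tilde E_\infty\to0$. By (14), it suffices to show that $\mu_p=\nu_p-\nu_*$ tends to zero uniformly. By (13), it does so in $L^2$, and hence uniformly on $[0,\rho]$. By monotonicity, it also tends to zero at each positive point of continuity of $\nu_*$.

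Fix $\eta>0$ and $\tau\in[\rho,1]$, and put $J=J(\tau)$. Choose points of continuity $0<a<\tau<a'$ of $\nu_*$, with $a'<1$ if $\tau<1$, so close to $\tau$ that:

- each component of $\nu_*$ oscillates by at most $\eta$ on $[a,\tau)$ and on $[\tau,a']$;
- $J\subset I(t)$ on $[a,a']\cap[0,1]$;
- if $J\ne\emptyset$, then on each relevant side either the bound in (J2) holds, or the averages in (J1) are within $\epsilon$ of their limit.

For $|J|=1$, we use (J2) with $\kappa_1'=1$.

For $p$ near $p_*$, the numbers $|\mu_p(a)|$, $|\mu_p(a')|$, and $\tilde E_\infty$ are at most $\eta$. Monotonicity then gives $|\mu_{pi}|\le3\eta$ on $[a,a']$ for $i\notin J$.

To treat the components in $J$ on the left of $\tau$, define

$$
\zeta(s)=(\nu_p(\tau-s)-\nu_p(a))_J,\qquad Z(s)=W_J(\tau-s),\qquad0<s\le\tau-a,
$$

and extend $\zeta$ by zero. On this interval, $|\mu_p(\tau-s)_J-\zeta(s)|\le c\eta$.

Let $i\in J$. Since $y_{*i}(\tau)=0$, we have $\tau\notin O_i$, and so $y_{pi}(\tau)\le y_{*i}(\tau)$. If $s$ is in the support of $d\zeta_i$, then $y_{pi}(\tau-s)=0\ge y_{*i}(\tau-s)$. Thus

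$$
\int_{\tau-s}^\tau(\dot y_p-\dot y_*)_i\,dt\le0.
$$

By (15), inequality (16) holds with $\vartheta=c(\eta+\epsilon|\zeta(0+)|)$.

In case (J1), we may replace $Z$ in (16) by the limit $Z_0$ of its averages, after enlarging $c$. Indeed, each $\zeta_l$ is the integral of the indicators of its superlevel sets, and these sets are intervals starting at $0$. It follows that

$$
\Big|\int_0^s(Z-Z_0)\zeta\,ds'\Big|\le\epsilon s\sum_l\zeta_l(0+).
$$

In either case, Lemma 3.1 yields $|\zeta(0+)|\le c(\eta+\epsilon|\zeta(0+)|)$, with $c$ independent of $\tau,\eta,\epsilon$. We take $\epsilon$ so small that $c\epsilon\le1/2$. Then $|\mu_p|\le c\eta$ on $[a,\tau)$.

On the right of $\tau<1$, use $\zeta(s)=(\nu_p(a')-\nu_p(\tau+s))_J$ and $Z(s)=W_J(\tau+s)$. Now $|\mu_p(\tau+s)_J+\zeta(s)|\le c\eta$, while $\int_\tau^{\tau+s}(\dot y_p-\dot y_*)_i\,dt\ge0$ for $s$ in the support of $d\zeta_i$. This gives (16) again, and the same bound follows. On the right of $\tau=1$, we have $\mu_p=0$.

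Finitely many of the intervals $(a,a')$ cover $[\rho,1]$. Therefore $\limsup_{p\to p_*}\|\mu_p\|_{L^\infty}\le c\eta$, and $\eta$ was arbitrary. □

*Proof of Theorem 1.1, except for its last assertion.* By Lemma 3.2, $\|z_p\|_{L^\infty}<r$ for $p$ near $p_*$. Hence $w_p=w_*+z_p$ is the unique extremal in the stated ball. The $L^2$ estimate is (13).

For local optimality, let $(x_p+\xi,u_p+v)$ be feasible and close to $(x_p,u_p)$. By (2), (3), and integration by parts, its cost exceeds that of $(x_p,u_p)$ by at least

$$
\int_0^1\big[H_p(t,x_p+\xi,\psi_p,u_p+v,\nu_p)-H_p(t,w_p)-\nabla_xH_p(t,w_p)\xi-\nabla_uH_p(t,w_p)v\big]dt.
$$

Let $\xi_0$ solve $\dot\xi_0=A\xi_0+Bv$, $\xi_0(0)=0$. Gronwall's inequality gives $\|\xi-\xi_0\|_{L^\infty}=o(1)\|v\|_{L^2}$, where $o(1)\to0$ as $p\to p_*$ and $(\xi,v)\to0$ in $L^\infty$. By Taylor's formula, the integral equals $\frac12\mathcal B(\xi_0,v)+o(1)\|v\|^2_{L^2}$. By coercivity, it is nonnegative for $p$ near $p_*$ and small $(\xi,v)$. □

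## 4. Loss of solutions at the threshold.

All our examples are built from one family of matrices. Let $a,b\in\mathbf R^k$ be linearly independent, and suppose that the cosine $\Delta$ of the angle between them is positive. Let $U$ be the hyperplane reflection that exchanges $a/|a|$ and $b/|b|$. The symmetric matrix $T(a,b)=\mathrm{Id}-\Delta U$ has eigenvalues $1\pm\Delta$, and

$$
T(a,b)\,a=a-\frac{a^{\mathsf T}b}{|b|^2}\,b.\tag{17}
$$

*Proof of Theorem 1.2.* Let $T_i=T(e_i,\mathbf 1)$. Here $\Delta=1/\sqrt k$, so $\operatorname{cond}T_i=\kappa_k$ and $|T_i^{-1}|<4$. By (17), $T_ie_i=e_i-\mathbf 1/k$. Since $T_i$ is symmetric,

$$
\sum_{i=1}^k(T_i\mu)_i=0\quad\text{for every }\mu\in\mathbf R^k.\tag{18}
$$

Put $s_n=1/n!$ for $n\ge1$. Define $T(t)=T_i$ when $s_{n+1}<1-t\le s_n$ and $n\equiv i\pmod k$. With state $x\in\mathbf R^k$ and control $(u,v)\in\mathbf R^k\times\mathbf R$, consider

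$$
\begin{aligned}
&\text{minimize }\int_0^1\Big(\frac{2+v}2\,u^{\mathsf T}T(t)^{-1}u+\frac{v^3}3-v-9\,\mathbf 1^{\mathsf T}u\Big)dt\\
&\text{subject to }\ \dot x=u+(2-2t-p)\mathbf 1,\quad x(0)=-\mathbf 1,\quad x\le0.
\end{aligned}\tag{19}
$$

Every extremal has $\psi=0$. With $\mu=\nu+9\,\mathbf 1$, stationarity in the control reads

$$
\mu=(2+v)T^{-1}u,\qquad\tfrac12u^{\mathsf T}T^{-1}u+v^2=1.\tag{20}
$$

For $p=0$, an extremal is given by $u=0$, $v=1$, $x=-(1-t)^2\mathbf 1$, and $\nu=-9\,\mathbf 1$ on $[0,1)$. Along it,

$$
Q=0,\quad S=0,\quad R=\operatorname{diag}(3T^{-1},2),\quad KB=(\mathrm{Id},\,0),\quad W=T/3.
$$

The standing assumptions hold with $\alpha=1/2$, which proves (a).

Suppose that an extremal exists for some $p>0$. By (20), $|v|\le1$ and $u^{\mathsf T}T^{-1}u\le2$, so $|\mu|^2\le9\cdot4\cdot2<81$ a.e. on $[0,1)$. The limit $\bar\mu=\mu(1-)$ exists by monotonicity, and $|\bar\mu|<9$. Thus every component of $\nu$ jumps at $t=1$, and (3) forces $x(1)=0$. Since $x(1-s)\le0$,

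$$
\frac1s\int_{1-s}^1\frac{(T\mu)_i}{2+v}\,dt=\frac1s\int_{1-s}^1u_i\,dt\ge p-s.
$$

Take $s=s_n$ with $n\equiv i\pmod k$. Then $T=T_i$ on all but a fraction $1/(n+1)$ of the interval. As $n\to\infty$, the left side is therefore $\vartheta_n(T_i\bar\mu)_i+o(1)$, with $\vartheta_n\in[1/3,1]$. Hence $(T_i\bar\mu)_i\ge p$ for every $i$, contradicting (18).

Finally, the cost in (19) is continuously differentiable on $L^\infty$, and the state is a continuous affine function of the control with values in $C[0,1]$. The control $u=-2\,\mathbf 1$ gives $x\le-\mathbf 1$. Under this Slater condition, every local minimizer has a Lagrange multiplier [3, Chapter 3]. Here that means a nonnegative vector measure $\Lambda$ with

$$
\int x^{\mathsf T}d\Lambda=0,\qquad\nabla_uh+\Lambda((t,1])=0,\qquad\nabla_vh=0.
$$

Then $\nu(t)=-\Lambda((t,1])$ would give an extremal. So there is no local minimizer. □

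*Remark 4.1.* The same failure occurs locally with autonomous $C^\infty$ data if the reference control is discontinuous. Make time a state, add a scalar control $\omega$ with cost $\sin^2\pi\omega$, and replace $T(t)$ by a smooth positive definite function of $\omega$ that equals $T_i$ near $\omega=i$. Let $\omega_*(t)=i$ where $T(t)=T_i$. The standing assumptions still hold. Any extremal close to the reference one in $L^\infty$ has $\omega=\omega_*$, so none exists for $p>0$. The hypotheses of time regularity in [7, Theorem 1.1] therefore cannot simply be deleted.

## 5. Stability in $L^\infty$.

We first study a quadratic program over $\mathcal C$. For $2<q<\infty$, let

$$
\Gamma_k(q)=\min\left\{\frac{\sum a_i^q}{(\sum a_i^2)^{1/2}(\sum a_i^{2q-2})^{1/2}}:\ a\in\mathbf R^k,\ a\ge0,\ a\neq0\right\}.
$$

Given $\beta\in[0,1)$, call the following norms *admissible*:

- (i) the $L^\infty$ norm, if $\beta\sqrt k<1$;
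- (ii) the $L^q$ norm, if $\beta<\Gamma_k(q)$;
- (iii) the norms of $L^2(|t-t_0|^{-\sigma}dt)$ for $t_0\in[0,1]$, if $0<\sigma<\sqrt{1-\beta^2}$.

**LEMMA 5.1.** *Let $\ell(t)\in[\ell_0,\ell_1]$ and $D(t)=D(t)^{\mathsf T}$ be measurable, with $|D|\le\beta<1$. For $b\in L^\infty$, let $\mathcal Sb$ minimize*

$$
\int_0^1\ell\,\big(\tfrac12\nu^{\mathsf T}(\mathrm{Id}-D)\nu-b^{\mathsf T}\nu\big)dt
$$

*over $\nu\in\mathcal C$. Then $\|\mathcal Sb_1-\mathcal Sb_2\|\le c\|b_1-b_2\|$ in each admissible norm. In case (iii), $c$ does not depend on $t_0$.*

*Proof.* For each $i$, take increasing finite subsets of $[0,1]\setminus O_i$ whose union is dense in that set. Let $\mathcal C_N$ be the cone generated by the functions $-e_i1_{[0,t)}$, with $t$ in the $N$th subset. The union of these cones is dense in $\mathcal C$, so their minimizers $\mathcal S_Nb$ converge to $\mathcal Sb$ in $L^2$. Each admissible norm is lower semicontinuous under this convergence. It thus suffices to treat $\mathcal S_N$, uniformly in $N$.

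The point $\mathcal S_Nb$ also minimizes the functional over the linear span of the generators that occur in it with positive coefficients. So the continuous map $\mathcal S_N$ agrees at each $b$ with one of finitely many linear maps. It is therefore piecewise affine on the segment from $b_1$ to $b_2$, and we need only bound these linear maps.

Each span consists of the functions whose $i$th component is constant on the intervals of a partition of some $[0,t_i)$ and zero afterward. The partitions depend on $i$. Let $\mathcal E$ average each component over its own intervals with respect to $\ell\,dt$, and set it to zero after $t_i$. The minimizer over the span satisfies

$$
\nu=\mathcal E(D\nu+b).\tag{21}
$$

*Case (i).* If $M=\max_i\|\nu_i\|_{L^\infty}$, then (21) gives $M\le\beta\sqrt kM+\|b\|_{L^\infty}$.

*Case (ii).* The function $\hat\nu$ with components $|\nu_i|^{q-2}\nu_i$ belongs to the same span. By the definition of $\Gamma_k$,

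$$
|\hat\nu^{\mathsf T}D\nu|\le\frac{\beta}{\Gamma_k(q)}\sum_i|\nu_i|^q.
$$

Testing (21) with $\ell\hat\nu$ gives

$$
\Big(1-\frac\beta{\Gamma_k(q)}\Big)\int_0^1\ell\sum_i|\nu_i|^q\,dt\le\int_0^1\ell\,\hat\nu^{\mathsf T}b\,dt,
$$

and Hölder's inequality completes the estimate.

*Case (iii).* Use $\int_{t_0}^t\ell$ as the new time. This bi-Lipschitz change reduces the problem to $\ell=1$ and $t_0=0$, on an interval of length at most $\ell_1$. At most $k$ partition intervals have $0$ in their interior. Let $d_1,d_2,\dots$ be their lengths, put $L=4/\sigma^2$, and define

$$
\Omega=\bigcup_i[d_i/L,\,d_i],\qquad\omega(t)=\exp\Big(\sigma\int_{[|t|,\ell_1]\setminus\Omega}\frac{ds}s\Big).
$$

Since $L^{-k\sigma}(\ell_1/|t|)^\sigma\le\omega(t)\le(\ell_1/|t|)^\sigma$, we may use $\omega$ as the weight. We claim that, on every partition interval $P$,

$$
\operatorname{avg}_P\omega\cdot\operatorname{avg}_P\omega^{-1}\le\frac1{1-\sigma^2}.\tag{22}
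$$

First let $P$ lie on one side of $0$, say with left endpoint $a\ge0$. For $a<t'<t$,

$$
1\le\frac{\omega(t')}{\omega(t)}\le\Big(\frac t{t'}\Big)^\sigma\le\Big(\frac{t-a}{t'-a}\Big)^\sigma.
$$

The left side of (22) is the average over $P\times P$ of $\frac12(\omega(t')/\omega(t)+\omega(t)/\omega(t'))$. As $s+1/s$ increases for $s\ge1$, it is at most the same average for the weight $(t-a)^{-\sigma}$. That average equals $1/(1-\sigma^2)$.

Next let $P$ contain $0$ in its interior and have length $d$. Then $\omega=\omega(d)$ for $d/L\le|t|\le d$, while $1\le\omega(t)/\omega(d)\le(d/(L|t|))^\sigma$ for $|t|<d/L$. The left side of (22) is thus at most

$$
1+\frac{2}{L(1-\sigma)}\le\frac1{1-\sigma^2}.
$$

This proves (22). By the Cauchy–Schwarz inequality on each interval, $\mathcal E$ has norm at most $(1-\sigma^2)^{-1/2}$ in $L^2(\omega\,dt)$. Since $\beta<\sqrt{1-\sigma^2}$, (21) gives the required bound. □

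**LEMMA 5.2.** *Let the standing assumptions, the jump condition, and (5) hold, and put $\beta=\beta(\kappa)$. In each admissible norm, $\|\nu_{p_1}-\nu_{p_2}\|\le cE_\infty$ for $p_1,p_2$ near $p_*$. In case (iii), this holds uniformly in $t_0$.*

*Proof.* Let $\ell(t)$ be the mean of the extreme eigenvalues of $W_{I(t)}(t)$, or $\ell_0$ if $I(t)$ is empty. Let $\widetilde W$ agree with $W$ on $I(t)\times I(t)$ and with $\ell\,\mathrm{Id}$ in the other entries. Then $\widetilde W=\ell(\mathrm{Id}-D)$ with $|D|\le\beta$. By (8) and (12), $\nu_p=\mathcal Sb_p$, where

$$
\ell b_p=\widetilde W\nu_p-\dot y_p-\rho^{-1}1_{[0,\rho]}\,y_p(0).
$$

Lemma 2.2 gives $\|\delta b\|_{L^1}\le cE_\infty$. If $i\in I(t)$, then $((\widetilde W-W)\delta\nu)_i$ involves only components of $\delta\nu$ outside $I(t)$. Hence (7), (13), and (15) give

$$
|\delta b_i(t)|\le c(\epsilon|\delta\nu(t)|+E_\infty)\tag{23}
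$$

for a.e. $t$ with $i\in I(t)$.

Every $t$ with $i\notin I(t)$ lies in a connected component of $O_i$ of length at least $\rho$. On each such component, replace $b_{pi}$ by its average with respect to $\ell\,dt$. This does not change the functional on $\mathcal C$. By the $L^1$ bound, (23) now holds for all $i$ and a.e. $t$.

Lemma 5.1 gives $\|\delta\nu\|\le c(\epsilon\|\delta\nu\|+E_\infty)$, with $c$ independent of $\epsilon$ and $t_0$. The norm is finite because $\delta\nu$ is bounded. By uniqueness, decreasing $\epsilon$ does not change $w_p$ for $p$ close enough to $p_*$. We may therefore assume $c\epsilon\le1/2$, and the result follows. □

Case (i) of Lemma 5.2, together with (14), proves the last assertion of Theorem 1.1. The other two cases give Hölder estimates.

**LEMMA 5.3.** *Let $0<\sigma<1$ and $q=2/(1-\sigma)$. If $\beta(\kappa)<\max\{\sqrt{1-\sigma^2},\ \Gamma_k(q)\}$, then $\Theta(k,\kappa)\ge2/(3-\sigma)$.*

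*Proof.* Let $L>0$ be a Lipschitz constant for $\nu_*$, and put $\mu=\nu_p-\nu_*$. Since $\mu$ is constant on $[0,\rho]$, it suffices to bound $M=|\mu_i(t_0)|$ for $t_0\in[\rho,1]$. For $p$ near $p_*$, we have $M\le2L\rho$.

As $\nu_{pi}$ is nondecreasing, $|\mu_i|\ge M/2$ on an interval of length $M/(2L)$ with endpoint $t_0$. The interval lies to the right of $t_0$ if $\mu_i(t_0)>0$, and to the left otherwise. It is contained in $[0,1]$, because $\mu=0$ on $[1,\infty)$. Since $1+1/q=(3-\sigma)/2$,

$$
M^{(3-\sigma)/2}\le c\|\mu\|_{L^q}\qquad\text{and}\qquad M^{(3-\sigma)/2}\le c\|\mu\|_{L^2(|t-t_0|^{-\sigma}dt)}.
$$

One of these norms is admissible. Lemma 5.2 and (14) now give (6) with $\theta=2/(3-\sigma)$. □

## 6. Sharpness of the exponents.

Fix $k\ge2$ and $\sigma,\lambda\in(0,1)$, and let $\gamma=(1-\sigma)/2$. In this section, coordinates are numbered from $0$ to $k-1$. Define $a,b\in\mathbf R^k$ by $a_l=\lambda^{\gamma l}$ and $b_l=\lambda^{(1-\gamma)l}$. The cosine of the angle between them is

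$$
\Delta_k(\lambda,\sigma)=\frac{\sum_l\lambda^l}{\big(\sum_l\lambda^{(1-\sigma)l}\big)^{1/2}\big(\sum_l\lambda^{(1+\sigma)l}\big)^{1/2}}<1.
$$

**LEMMA 6.1.** *If $\Delta_k(\lambda,\sigma)\le\beta(\kappa)$, then $\Theta(k,\kappa)\le2/(3-\sigma)$.*

*Proof.* We construct a self-similar trajectory with an unbounded control. We then show that the optimal control of a perturbed linear-quadratic problem is close enough to it in $L^2$ to be large in $L^\infty$.

*Step 1: the singular trajectory.* Let $T=T(a,b)$ and $d=Ta$. Then $\operatorname{cond}T\le\kappa$. By (17), $b^{\mathsf T}d=0$, and

$$
d_l/a_l=1-\frac{a^{\mathsf T}b}{|b|^2}\lambda^{\sigma l}
$$

increases with $l$.

For each integer $n$, let $P_n$ be the permutation matrix with $(P_nv)_i=v_l$, where $l=(n-i)\bmod k$. On the cell $\lambda^{n+1}<s\le\lambda^n$, set

$$
Z(s)=P_nTP_n^{\mathsf T},\qquad\zeta(s)=\lambda^{-\gamma n}P_na.
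$$

Then $|\zeta(s)|$ is comparable to $s^{-\gamma}$. Put $Y(s)=\int_0^sZ\zeta\,ds'$.

If $n\equiv i\pmod k$, then $\zeta_i=\lambda^{-\gamma n}$ throughout the block $(\lambda^{n+k},\lambda^n]$. Thus $\zeta_i$ is nonincreasing, and jumps only at the ends of these blocks. Within a block, the increment of $Y_i$ over cell $n+l$ is

$$
(1-\lambda)\lambda^{(1-\gamma)n}\,b_ld_l.
$$

These increments sum to zero. As $s$ increases, $l$ decreases, so the positive increments come first. Consequently,

$$
Y\ge0,\qquad Y_i=0\text{ at every jump of }\zeta_i,\qquad|Y(s)|\le cs^{1-\gamma}.\tag{24}
$$

*Step 2: the problem.* Let $\tau=1/2$. Define $W(t)=Z(\tau-t)$ for $t<\tau$, and $W(t)=\mathrm{Id}$ for $t\ge\tau$. Choose $t_1\in(0,\tau)$ so that the nondecreasing function $\hat\mu(t)=\zeta(\tau-t)$ is constant on $[0,t_1]$. On $[0,1]$, set

$$
x_*(t)=-\max\{t_1-t,0\}^2\,\mathbf 1,\qquad\nu_*(t)=-(1-\max\{t,\tau\})\,\mathbf 1,
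$$

and consider

$$
\begin{aligned}
&\text{minimize }\int_0^1\big(\tfrac12u^{\mathsf T}W^{-1}u+\nu_*^{\mathsf T}u\big)dt\\
&\text{subject to }\ \dot x=u+\dot x_*(t),\quad x(0)=x_*(0),\quad x-pY(\tau)\le0.
\end{aligned}\tag{25}
$$

Extremals have $\psi=0$ and $u=W(\nu-\nu_*)$. For $p=0$, $(x_*,0,0,\nu_*)$ is an extremal with a multiplier that is Lipschitz on $[0,\infty)$. The standing assumptions hold for small $\alpha$, the matrix (4) is $W$, and (5) holds. Also, $E_\infty\le c|p|$.

Let $p>0$ be small, and let $w_p$ be given by Theorem 1.1. In terms of $y=x-pY(\tau)$, the cost differs by a constant from

$$
\Phi(y)=\frac12\int_0^1(\dot y-\dot x_*)^{\mathsf T}W^{-1}(\dot y-\dot x_*)\,dt-\int_\tau^1\mathbf 1^{\mathsf T}y\,dt.
$$

Call $y\in H^1$ feasible if $y\le0$ and $y(0)=y_p(0)$. For such $y$, the derivative of $\Phi$ at $y_p$ in the direction $y-y_p$ is

$$
\langle\nu_p,\dot y-\dot y_p\rangle=-\int_{(0,1]}y^{\mathsf T}d\nu_p\ge0.
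$$

Since $|W|\le2$, it follows that

$$
\Phi(y)-\Phi(y_p)\ge\tfrac14\|\dot y-\dot y_p\|_{L^2}^2.\tag{26}
$$

*Step 3: comparison.* Take a small $M>\|u_p\|_{L^\infty}$. Then $|\nu_p-\nu_*|\le c_1M$ for a fixed $c_1$. On $[\tau,\tau+3c_1M]$, each $\nu_{*i}$ rises by $3c_1M$. Hence $\nu_{pi}$ is not constant there, and $y_{pi}$ has a zero in this interval. Since $\dot y_p=u_p$ on $[t_1,1]$, we obtain $|y_p|\le cM^2$ on $[\tau-M,\tau]$.

Let $\chi$ equal $1$ on $[0,\tau-M]$ and $0$ on $[\tau,1]$, and be linear in between. The function $\tilde y=\chi y_p$ is feasible, and its derivative is bounded by $cM$ on $[\tau-M,\tau]$. The contribution of $[\tau-M,1]$ to $\Phi(y_p)$ is nonnegative, so

$$
\Phi(\tilde y)\le\Phi(y_p)+cM^3.\tag{27}
$$

Now let $\hat y(t)=x_*(t)-pY(\tau-t)$ for $t\le\tau$, and $\hat y=0$ afterward. Its control on $[0,\tau)$ is $\hat u=pW\hat\mu$, which lies in $L^2$ because $\gamma<1/2$. By (24) and the choice of $t_1$, $\hat y$ is feasible and $\hat y_i$ vanishes at the jumps of $\hat\mu_i$. Both $\tilde y$ and $\hat y$ vanish on $[\tau,1]$. Convexity and integration by parts give

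$$
\Phi(\tilde y)-\Phi(\hat y)\ge p\int_0^\tau\hat\mu^{\mathsf T}\frac d{dt}(\tilde y-\hat y)\,dt=-p\int_{(0,\tau)}\tilde y^{\mathsf T}d\hat\mu\ge0.
$$

Here the boundary term at $0$ is zero, and the one at $\tau-s$ is $O(s^{1-2\gamma})$, which vanishes as $s\to0$.

Combining this with (26) and (27) yields $\|\hat u-u_p\|_{L^2}^2\le cM^3$. Since $|u_p|\le M$ and $1-2\gamma=\sigma$,

$$
p^2M^\sigma\le c\int_{\tau-M}^\tau|\hat u|^2dt\le cM^3.
$$

Letting $M$ decrease to $\|u_p\|_{L^\infty}$, we conclude that

$$
\|u_p\|_{L^\infty}\ge c^{-1}p^{2/(3-\sigma)}.
$$

So (6) fails for problem (25) whenever $\theta>2/(3-\sigma)$. □

*Proof of Theorem 1.3.* Write $\beta=\beta(\kappa)$.

(a) For $q>2$, the usual inequalities between norms on $\mathbf R^k$ give $\Gamma_k(q)\ge k^{1/q-1/2}>k^{-1/2}$. If $\kappa\le\kappa_k$, then $\beta\le k^{-1/2}$, and Lemma 5.3 applies for all $\sigma<1$. Thus $\Theta=1$. On the other hand,

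$$
\lim_{\lambda\to0}\,\lim_{\sigma\to1}\Delta_k(\lambda,\sigma)=k^{-1/2}.
$$

If $\kappa>\kappa_k$, Lemma 6.1 therefore applies for some $\sigma<1$, and $\Theta<1$.

(b) Put $\sigma_0=\sqrt{1-\beta^2}=2\sqrt\kappa/(1+\kappa)$. Lemma 5.3 gives $\Theta(k,\kappa)\ge2/(3-\sigma_0)$ for every $k$. Also,

$$
\lim_{\lambda\to1}\,\lim_{k\to\infty}\Delta_k(\lambda,\sigma)^2=\lim_{\lambda\to1}\frac{(1-\lambda^{1-\sigma})(1-\lambda^{1+\sigma})}{(1-\lambda)^2}=1-\sigma^2.
$$

For $\sigma\in(\sigma_0,1)$, this limit is less than $\beta^2$. Lemma 6.1 then gives $\Theta(k,\kappa)\le2/(3-\sigma)$ for all large $k$.

(c) Let $q=1/\gamma$, so that $b_l=a_l^{q-1}$. Up to scaling and order, every nonzero nonnegative vector in $\mathbf R^2$ is $(1,\lambda^\gamma)$ with $0\le\lambda\le1$. The quotient defining $\Gamma_2$ equals $1$ at the two endpoints. Hence $\Gamma_2(q)=\min_{0<\lambda<1}\Delta_2(\lambda,\sigma)$. With $\lambda=e^{-2s}$,

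$$
\Delta_2(\lambda,\sigma)^{-2}=1+\frac{\sinh^2\sigma s}{\cosh^2s},\qquad\beta^{-2}=1+\frac{4\kappa}{(\kappa-1)^2}.
$$

The function $\sigma\mapsto\max_{s>0}\sinh(\sigma s)/\cosh s$ increases continuously and strictly from $0$ to $1$ on $(0,1)$. For $\kappa>\kappa_2$ we have $2\sqrt\kappa/(\kappa-1)<1$, so the equation in (c) has a unique root. Below the root, $\beta<\Gamma_2(q)$ and Lemma 5.3 applies. At the root, Lemma 6.1 applies. This proves (c).

Finally, (b) gives $\Theta>2/3$. For any fixed $k\ge2$, $\lambda$, and $\sigma$, Lemma 6.1 applies once $\kappa$ is large. Letting $\sigma\to0$ shows that $\Theta(k,\kappa)\to2/3$. □

## 7. Remarks.

The closest earlier results are those of Dontchev and Hager [7] and Malanowski [13]. Both rest on Lipschitz regularity in time, which goes back to Hager [9]. From [7] we have taken the form of the optimality system, the independence and coercivity conditions, the restriction to nearly active constraints, and the contraction argument in the $L^2$ metric. The change is that monotonicity of $\nu$, together with Lemma 3.1, replaces the a priori Lipschitz bound. Under the hypotheses of [7], (J1) holds automatically. Theorem 1.1 then recovers their $L^2$ estimate, with uniqueness in a full $L^\infty$ ball.

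Later work retains smooth data and proceeds in other directions. Malanowski [14] weakens the second-order condition. Bonnans and Hermant [2] analyze changes of the contact structure for a scalar first-order constraint, and uniform convergence of the multipliers is also a step in their analysis. Hermant [10] treats a second-order constraint. Under further hypotheses, Bonnans and Festa [1] improve the order $2/3$ to $1$ for the $L^\infty$ error of the Euler scheme. For problems with control constraints, see [8] and the survey [11]. We know of no earlier counterpart of Theorems 1.2 and 1.3.

Several tools come from other subjects. Case (i) of Lemma 5.1 extends the nonexpansiveness of isotonic regression in the maximum norm [18]. The test function in case (ii) is the one used for $L^q$ dissipativity [4]. The quantity in (22) is Muckenhoupt's $A_2$ characteristic [16]. In elliptic theory, thresholds on the spread of eigenvalues go back to Cordes [5], and exponents that depend on the ellipticity ratio appear in Meyers [15] and in Piccinini and Spagnolo [17]. Choosing a singular solution first and fitting the coefficients to it, as in section 6, follows De Giorgi [6].

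The results have three limitations. The constant in the jump condition is optimal, but the condition is not claimed to be necessary for each individual problem. For fixed $k\ge3$ and $\kappa>\kappa_k$, Lemmas 5.3 and 6.1 bound $\Theta(k,\kappa)$ from both sides without determining it. Finally, $R$ is discontinuous in all our examples, so they do not restrict the exponent for a fixed problem satisfying every hypothesis of [7].

## REFERENCES

[1] J. F. Bonnans and A. Festa, *Error estimates for the Euler discretization of an optimal control problem with first-order state constraints*, SIAM J. Numer. Anal., 55 (2017), pp. 445–471.

[2] J. F. Bonnans and A. Hermant, *Stability and sensitivity analysis for optimal control problems with a first-order state constraint and application to continuation methods*, ESAIM Control Optim. Calc. Var., 14 (2008), pp. 825–863.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

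[4] A. Cialdea and V. Maz'ya, *Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients*, J. Math. Pures Appl., 84 (2005), pp. 1067–1100.

[5] H. O. Cordes, *Über die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen*, Math. Ann., 131 (1956), pp. 278–312.

[6] E. De Giorgi, *Un esempio di estremali discontinue per un problema variazionale di tipo ellittico*, Boll. Un. Mat. Ital. (4), 1 (1968), pp. 135–137.

[7] A. L. Dontchev and W. W. Hager, *Lipschitzian stability for state constrained nonlinear optimal control*, SIAM J. Control Optim., 36 (1998), pp. 698–718.

[8] A. L. Dontchev, W. W. Hager, A. B. Poore, and B. Yang, *Optimality, stability and convergence in nonlinear control*, Appl. Math. Optim., 31 (1995), pp. 297–326.

[9] W. W. Hager, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim., 17 (1979), pp. 321–337.

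[10] A. Hermant, *Stability analysis of optimal control problems with a second-order state constraint*, SIAM J. Optim., 20 (2009), pp. 104–129.

[11] N. A. Jork, N. P. Osmolovskii, and V. M. Veliov, *Strong metric (sub)regularity in optimal control*, arXiv:2409.19452, 2024.

[12] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[13] K. Malanowski, *Stability and sensitivity of solutions to nonlinear optimal control problems*, Appl. Math. Optim., 32 (1995), pp. 111–141.

[14] K. Malanowski, *Stability analysis for nonlinear optimal control problems subject to state constraints*, SIAM J. Optim., 18 (2007), pp. 926–945.

[15] N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa (3), 17 (1963), pp. 189–206.

[16] B. Muckenhoupt, *Weighted norm inequalities for the Hardy maximal function*, Trans. Amer. Math. Soc., 165 (1972), pp. 207–226.

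[17] L. C. Piccinini and S. Spagnolo, *On the Hölder continuity of solutions of second order elliptic equations in two variables*, Ann. Scuola Norm. Sup. Pisa (3), 26 (1972), pp. 391–402.

[18] T. Robertson, F. T. Wright, and R. L. Dykstra, *Order Restricted Statistical Inference*, Wiley, Chichester, 1988.
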